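# Iterated Logarithms in the Sample Complexity of the Approximation Error for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many examples are needed to estimate, to a fixed small accuracy, the expected risk of the population solution of a regularized kernel algorithm with parameter $\lambda$. The loss is convex, Lipschitz and nontrivial, and we take the worst case over bounded kernels and distributions. A sample of order $1/\lambda$ suffices. We prove that, as $\lambda\to0$, a sample of order $\lambda^{-1}(\log^*\lambda^{-1})^{-9}$ is necessary. We then consider problems with empirical condition number at most $\chi$, where $\chi$ lies between a large constant and a small multiple of $(\log^*\lambda^{-1})^2$. For these we prove matching bounds: the sample complexity is $1/\lambda$ divided by the $\Theta(\sqrt\chi)$-fold iterated logarithm of $1/\lambda$.

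## 1. Introduction

A regularized algorithm learns from $\ell$ examples by minimizing
$$\frac1\ell\sum_{i=1}^\ell V(y_i,f(x_i))+\lambda\|f\|^2$$
over a reproducing kernel Hilbert space. For the square loss, De Vito, Caponnetto and Rosasco [6] showed that the risk of its solution concentrates around $I[f^\lambda]$, the risk of the solution for infinite data. Up to a constant independent of $\lambda$, this is the *approximation error*. It is the one term of their model selection rule that cannot be computed, and they replace it by a smoothness assumption. They also ask what happens for other losses.

One may try to measure the approximation error instead. For a Lipschitz loss, training on a sample of order $1/\lambda$ does so. The question is whether the quality of a model can be found from substantially fewer examples than are needed to learn it.

Earlier results suggest that it can. For the square loss, the attainable risk can be estimated from polynomially fewer examples than the dimension. Dicker [8] proved this for isotropic Gaussian inputs, and Kong and Valiant [12] for linear images of independent coordinates, under norm bounds. The latter also treat a Gaussian logistic model, and leave general losses open. For support size, entropy and the number of unseen species, no model is needed and the saving is one logarithm [14], [17], [18]. Reductions from support size give lower bounds, also losing one logarithm, for distribution-free testing of hypothesis classes [4]. See [5] for recent work on testing halfspaces, and [19] for the instability of extrapolating the population ridge curve. We know of no earlier lower bound for our problem that comes closer to $1/\lambda$ than a logarithmic factor.

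We show that for support vector machines, logistic regression and every other nontrivial convex Lipschitz loss, the possible saving is smaller than any fixed iterated logarithm. We also identify what governs it. If the empirical problem has condition number $\chi$, accelerated gradient descent solves it to fixed accuracy in order $\sqrt\chi$ steps. In the range stated in the abstract, the optimal saving is a logarithm iterated order $\sqrt\chi$ times. Up to a constant factor in their number, each step of the optimization method costs one logarithm. The square loss is not Lipschitz and is not covered.

Section 2 states the problem. Section 3 gives the main results and proves the lower bounds. Section 4 constructs the matching estimator.

## 2. Learning Theory and the Approximation Error

### 2.1. Learning with a Lipschitz Loss

We fix a measurable loss $V(y,t)\ge0$ that is convex and 1-Lipschitz in $t$, with $V(y,0)\le1$. We assume that it is *nontrivial*, meaning that
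$$\Delta=\sup_y\Big(V(y,0)-\inf_tV(y,t)\Big)>0,$$
and we fix an accuracy $0<\varepsilon<\Delta/2$. For the hinge loss, $\Delta=1$.

A *problem* consists of a distribution $\rho$ of the pair $(x,y)$ and a measurable kernel with $K(x,x)\le1$ and separable Hilbert space $\mathcal H$. We write $I[f]=E\,V(y,f(x))$, and $I_{\rm emp}[f]$ for the sample average. For $0<\lambda<1$, let $f^\lambda$ minimize $I[f]+\lambda\|f\|^2$. Comparison with $f=0$ gives $\lambda\|f^\lambda\|^2\le1$.

The following fact is standard.

**Lemma 2.1.** *For $0<\delta<1$ there is $B\ge1$ such that, if $\ell\ge B/\lambda$, the following holds with probability at least $0.95$. Every $f$ that minimizes the regularized empirical risk to within $2\delta$ satisfies $\lambda\|f\|^2\le3$, and both $I[f]$ and $I_{\rm emp}[f]$ are within $11\sqrt\delta$ of $I[f^\lambda]$.*

*Proof.* The norm bound follows by comparison with $0$. By symmetrization and contraction [2], the expected supremum of $|I_{\rm emp}-I|$ on the ball $\lambda\|f\|^2\le3$ is $O((\ell\lambda)^{-1/2})$. For large $B$ the supremum is thus at most $\delta$ with probability $0.95$. Then $f$ minimizes the regularized expected risk to within $4\delta$. Strong convexity gives $\lambda\|f-f^\lambda\|^2\le4\delta$, so the two penalties differ by at most $6\sqrt\delta$. The claims follow. □

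### 2.2. Sample Complexity

As in [6], let $T_{\mathbf x}=\frac1\ell\sum_i\langle\cdot,K_{x_i}\rangle K_{x_i}$ and $T=E\,T_{\mathbf x}$. The *empirical condition number* of a problem at $\lambda$ is
$$E\|T_{\mathbf x}\|/\lambda,\qquad\text{with }\ell=\lceil1/\lambda\rceil .$$
Averaging over subsamples shows that $E\|T_{\mathbf x}\|$ does not increase with $\ell$. For sub-Gaussian features the empirical condition number is $O(1+\|T\|/\lambda)$, see [11].

**Definition 2.1.** *Let $n(\lambda,\chi)$ be the least $n$ for which some estimator, given $n$ examples, returns $I[f^\lambda]$ to within $\varepsilon$ with probability at least $2/3$ on every problem with empirical condition number at most $\chi$. The estimator knows the kernel and may be randomized. We write $n(\lambda)=n(\lambda,\infty)$.*

## 3. Bounds on the Number of Examples

### 3.1. Notations

We write $\log^{(k)}$ for the $k$-fold iterated natural logarithm, and $\log^*x$ for the least $k$ with $\log^{(k)}x\le1$. Note that
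$$k\le\tfrac12\log^*x\quad\Longrightarrow\quad\log^{(k)}x>\exp^{(k-1)}(1).\tag{1}$$
Constants, including implicit ones, depend only on $V$ and $\varepsilon$. The symbol $o(1)$ refers to $\lambda\to0$ and is uniform in the other parameters.

### 3.2. Main Results

**Theorem 3.1.** *There are $c,C>0$ such that, for all sufficiently small $\lambda$,*
$$\frac{c}{\lambda\,(\log^*(1/\lambda))^{9}}\le n(\lambda)\le\frac C\lambda .$$

**Theorem 3.2.** *There are $c_1,c_2,c_3,\chi_0>0$ such that, whenever $\chi_0\le\chi\le c_3(\log^*(1/\lambda))^2$,*
$$\frac1{\lambda\,\log^{(\lfloor c_1\sqrt\chi\rfloor)}(1/\lambda)}\le n(\lambda,\chi)\le\frac1{\lambda\,\log^{(\lceil c_2\sqrt\chi\rceil)}(1/\lambda)} .$$

The upper bound of Theorem 3.1 follows from Lemma 2.1. That of Theorem 3.2 is proved in Section 4.

Both lower bounds hold for the linear kernel on a Euclidean unit ball of dimension $O(1/\lambda)$. For the hinge loss they hold even for deciding whether $I[f^\lambda]$ is close to $0$ or close to $1$. By Lemma 2.1, they also bound the pilot sample needed to predict the risk of a machine that will be trained on $B/\lambda$ or more examples.

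### 3.3. Proofs of the Lower Bounds

The hard problem is a chain of hidden unit vectors. Each link forces a good predictor to give two consecutive vectors nearly equal weights. One sign in the middle decides whether the two ends can be fitted together. We show that what a small sample reveals about the vectors decays along the chain like the reciprocal of a tower of exponentials.

The chain is modeled on Nesterov's worst-case function [13]. Hidden directions with matched moments appear in [7]. The conditioned second moment method [15], its restriction to small overlaps [1] and the cavity method [16] are the sources of the three steps in Lemma 3.3.

**Links.** The next lemma is proved in Appendix A.

**Lemma 3.1.** *Let $A\ge400$, let $L\ge1$ be an integer, and put $F=A^2L^2$. There is a finitely valued random pair $(a,\beta)\in[0,F]\times\{\pm1\}$ with*
$$P(a=0)\ge\tfrac12,\qquad P(a=A,\ \beta=-1)=\tfrac14,\qquad E[a\mathbf 1_{\beta=1}]\le1,$$
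$$Ea^2\le2A^2,\qquad Ea^4\le151A^6,\qquad E[\beta a^{2j}]=0\quad(1\le j\le L).$$

Let $b$ be an independent uniform sign, and put $\xi=ba$ and $\zeta=\beta ba$. The law of $(\xi,\zeta)$ is invariant under exchange of the two coordinates, and
$$E[\zeta\xi^j]=0\qquad(0\le j\le2L).\tag{2}$$
A *hidden vector* is a uniform element of $\{\pm d^{-1/2}\}^d$. A draw from the *link of order $L$* between hidden vectors $v$ and $v'$ is
$$(\xi v+Z,\ \zeta v'+Z'),$$
where $Z,Z'$ are independent standard Gaussian vectors in $\mathbb R^d$. We shall observe $n$ independent draws from each link, and we assume throughout that
$$d\ge256\,nA^8.\tag{3}$$

**Replicas.** Let $\theta$ collect all hidden vectors and all variables $a,\beta,b$. It takes finitely many values. Given data $\mathcal D$, let $\tilde\theta$ be a conditionally independent copy of $\theta$. For an event $G$ determined by $\theta$, put
$$\mathsf E^G_{\mathcal D}\,h=E\big[\mathbf 1_G(\theta)\mathbf 1_G(\tilde\theta)h(\theta,\tilde\theta)\big],$$
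and let $\mathsf P^G_{\mathcal D}$ be the corresponding subprobability measure.

**Lemma 3.2.** *Let $W=m(\theta)+Z$, with $Z$ standard Gaussian and independent of $(\theta,\mathcal D)$. Put $J=\exp\langle m(\theta),m(\tilde\theta)\rangle$.*

(a) *If $h$ is a positive semidefinite kernel, then $\mathsf E^G_{\mathcal D}h$ is nonnegative and does not decrease when $\mathcal D$ is enlarged.*

(b) *If $0\le h\le1$, then $\mathsf E^G_{\mathcal D,W}h\le(\mathsf E^G_{\mathcal D}[hJ])^{1/2}$.*

(c) *If $h$ is positive semidefinite and $P(m(\theta)=0\mid\mathcal D)\ge\eta$, then $\mathsf E^G_{\mathcal D,W}h\le\eta^{-1}\mathsf E^G_{\mathcal D}[hJ]$.*

*Proof.* If $h=\langle\varphi(\theta),\varphi(\tilde\theta)\rangle$, then $\mathsf E^G_{\mathcal D}h=E\|E[\mathbf 1_G\varphi(\theta)\mid\mathcal D]\|^2$. Jensen's inequality gives (a).

For a deterministic $w$ put
$$\Lambda_\theta(w)=e^{\langle m(\theta),w\rangle-|m(\theta)|^2/2},\qquad\bar\Lambda=E[\Lambda_\theta\mid\mathcal D],$$
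$$\mathcal N=E[\mathbf 1_G(\theta)\mathbf 1_G(\tilde\theta)\,h\,\Lambda_\theta\Lambda_{\tilde\theta}\mid\mathcal D].$$
Let $E_0$ integrate $w$ against the standard Gaussian measure. Bayes' formula gives $\mathsf E^G_{\mathcal D,W}h=EE_0[\mathcal N/\bar\Lambda]$, while $EE_0\mathcal N=\mathsf E^G_{\mathcal D}[hJ]$. In case (b), $0\le\mathcal N\le\bar\Lambda^2$, so $\mathcal N/\bar\Lambda\le\sqrt{\mathcal N}$. In case (c), $\mathcal N\ge0$ and $\bar\Lambda\ge\eta$. □

For a hidden vector $v$ let $R=\langle v,\tilde v\rangle$. We say that $(v,\mathcal D,G)$ has *level* $\Gamma\ge0$ if
$$\mathsf E^G_{\mathcal D}\,e^{dR^2/128}\le e^\Gamma .$$

We use two elementary facts. If $v$ and $\tilde v$ are independent, then $Ee^{dR^2/4}\le\sqrt2$, and hence
$$E\big[\mathbf 1_{|R|\ge u}\,e^{dR^2/8}\big]\le\sqrt2\,e^{-du^2/8}.\tag{4}$$
Also, for any subprobability measure and $D\ge1$, integration of the tail gives
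$$\mathsf P(|R|>u)\le De^{-2\gamma u^2}\ \text{ for all }u\ge0\quad\Longrightarrow\quad\mathsf Ee^{\gamma R^2}\le2D.\tag{5}$$

The following lemma is the core of the argument.

**Lemma 3.3.** *Let $(v,\mathcal D,G)$ have level $\Gamma$. Let $(Y,Y')=(Y_i,Y_i')_{i\le n}$ be fresh draws from a link of order $L$ between $v$ and a new hidden vector $v'$. Put*
$$G_1=\Big\{\sum_ia_i^4\le d/256\Big\},\qquad G'=G\cap G_1 .$$
*Then $P(G_1^c)\le e^{-d/(512F^4)}$, and $(v',(\mathcal D,Y,Y'),G')$ has*

(i) *level $\Gamma/2+3/2$;*

(ii) *level $3+de^{-2L}$, provided that $\Gamma\le dF^{-17}$.*

*Proof.* Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality and (3) give
$$P(G_1^c)\le\exp\big((302nA^6-d/256)/F^4\big)\le e^{-d/(512F^4)}.$$
Write $R'=\langle v',\tilde v'\rangle$.

*Step 1: large overlaps.* Add all the pairs $(a_i,\beta_i)$ to $\mathcal D$, and apply Lemma 3.2(b) with $W=(Y,Y')$. On $G_1$, the average of $J$ over the signs $b_i,\tilde b_i$ is
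$$\prod_i\cosh\big(a_i^2(R+R')\big)\le\exp\big(d(R^2+R'^2)/256\big).$$
Before $W$ is observed, $v'$ and $\tilde v'$ are independent of each other and of everything else. By the hypothesis and (4), after it is observed we have
$$\mathsf P^{G'}(|R|>u)\le2e^{\Gamma/2-du^2/512},\qquad\mathsf P^{G'}(|R'|>u)\le2e^{\Gamma/2-du^2/16}.$$
Apply (5). The exponential of a positive multiple of a squared overlap is positive semidefinite, so Lemma 3.2(a) allows us to discard data. This yields
$$\mathsf E^{G'}_{\mathcal D,Y}\,e^{dR^2/1024}\le4e^{\Gamma/2},\qquad\mathsf E^{G'}_{\mathcal D,Y,Y'}\,e^{dR'^2/32}\le4e^{\Gamma/2}.\tag{6}$$
The second bound proves (i). From now on assume $\Gamma\le dF^{-17}$. The first bound gives
$$\mathsf P^G_{\mathcal D,Y}(|R|>F^{-2})\le4e^{\Gamma/2-d/(1024F^4)}+2P(G_1^c)\le6e^{-d/(2048F^4)}.\tag{7}$$

*Step 2: the overlap $Q=\sum_i\zeta_i\tilde\zeta_i$.* We claim that
$$\mathsf E^G_{\mathcal D,Y}\,e^{rQ}\le8\exp\big(d(r^2+e^{-2L})/8\big)\qquad(|r|\le F^{-8}).\tag{8}$$
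All moments of $Q$ are nonnegative by Lemma 3.2(a), so we may take $r\ge0$. Expand
$$e^{rQ}=\sum_{S\subset\{1,\dots,n\}}h_S,\qquad h_S=\prod_{i\in S}\big(e^{r\zeta_i\tilde\zeta_i}-1\big).$$
Each $h_S$ is positive semidefinite, and $|h_S|\le(2rF^2)^{|S|}$. For two independent copies of $(\xi,\zeta)$, put
$$\Psi(t)=E\big[(e^{r\zeta\tilde\zeta}-1)e^{t\xi\tilde\xi}\big]=\sum_{i\ge1,\ j\ge0}\frac{r^it^j}{i!\,j!}\big(E\zeta^i\xi^j\big)^2 .$$
Apply Lemma 3.2(c) to the data $(\mathcal D,Y_{S^c})$ with $W=Y_S$. Here $\eta=2^{-|S|}$, since $P(\xi=0)\ge1/2$. As $\Psi$ has nonnegative coefficients, Lemma 3.2(a) then gives
$$\mathsf E^G_{\mathcal D,Y}h_S\le\mathsf E^G_{\mathcal D,Y_{S^c}}(2\Psi(R))^{|S|}\le\mathsf E^G_{\mathcal D,Y}(2\Psi(R))^{|S|}.\tag{9}$$

Put $x=2nrF^2$. The sets with $|S|>6x$ contribute at most $\sum_{j>6x}x^j/j!\le1$. For the other sets we use (9) and distinguish two cases.

If $|R|\le F^{-2}$, use (2) for the term linear in $r$, and $|e^z-1-z|\le z^2$ on $[-1,1]$ for the rest. We get
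$$|\Psi(R)|\le2A^2r\sum_{j>2L}\frac1{j!}+e\,r^2(Ea^2)^2\le12A^4(r^2+e^{-2L}).$$
By (3), this case contributes at most $\exp(d(r^2+e^{-2L})/8)$.

For any $|R|\le1$ we have $|\Psi(R)|\le2rF^2e^{F^2}$. The sum over $|S|\le6x$ is therefore at most
$$e^x(2e^{F^2})^{6x}\le e^{7xF^2}\le e^{14n/F^4}.$$
By (7) and (3), the case $|R|>F^{-2}$ contributes at most $6$. This proves (8).

*Step 3: small overlaps.* Apply Lemma 3.2(b) to the data $(\mathcal D,Y)$ with $W=Y'$, so that $J=e^{R'Q}$. Since $v'$ is independent of these data, (8) and (4) give
$$\mathsf P^G_{\mathcal D,Y,Y'}(u<|R'|\le F^{-8})\le4\exp(de^{-2L}-du^2/16).$$
By (6) and $\Gamma\le dF^{-16}/32$,
$$\mathsf P^{G'}_{\mathcal D,Y,Y'}\big(|R'|>\max(u,F^{-8})\big)\le4e^{-du^2/64}.$$
Adding the two bounds and applying (5) proves (ii). □

**Lemma 3.4.** *Let $(v,\mathcal D,G)$ and $(v',\mathcal D',G')$ be independent, both of level $4$. Let $\mathbb P_\pm$ be the joint law of $\mathcal D$, $\mathcal D'$ and $n$ draws of $(\xi v+Z,\ \pm\zeta v'+Z')$, with $(\xi,\zeta)$ of order $1$. Then*
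$$\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\le P(G^c)+P(G'^c)+2e^4/\sqrt n .$$

*Proof.* Given $(\mathcal D,\mathcal D')$, let $\Lambda_\pm$ be the subprobability densities of the new draws on $G\cap G'$, relative to the standard Gaussian measure. Then
$$EE_0(\Lambda_+-\Lambda_-)^2=2\,\mathsf E^{G\cap G'}_{\mathcal D,\mathcal D'}[\Psi_+^n-\Psi_-^n],\qquad\Psi_\pm=E\cosh(R\xi\tilde\xi\pm R'\zeta\tilde\zeta),$$
where the last expectation keeps $R$ and $R'$ fixed.

Put $z=A^4(|R|+|R'|)$. We have $\Psi_\pm\le e^{z^2/2}$. The quadratic terms of $\Psi_+$ and $\Psi_-$ agree because $E\xi\zeta=0$, so $|\Psi_+-\Psi_-|\le z^4e^{z^2/2}$. Using (3),
$$|\Psi_+^n-\Psi_-^n|\le nz^4e^{nz^2/2}\le\frac8ne^{nz^2}\le\frac8ne^{d(R^2+R'^2)/128}.$$
Thus $EE_0(\Lambda_+-\Lambda_-)^2\le16e^8/n$. The Cauchy–Schwarz inequality finishes the proof. □

**The chain.** Let $1\le k\le\log^*(1/\lambda)$ be an integer, and put
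$$N=6k+3,\qquad A=C_1N,\qquad d=\Big\lfloor\frac{\delta}{9\lambda(N+1)}\Big\rfloor,$$
where the constants $\delta\in(0,1)$ and $C_1\ge400$ are chosen below. Define
$$L_0=\lceil\log d\rceil,\qquad L_{i+1}=\lceil18\log(AL_i)\rceil .$$
The function $g(x)=36\log x+1$ satisfies $g(x)\le x$ and $g(g(e^x))\le x$ for $x\ge400$. Since $L_{i+1}\le g(\max(A,L_i))$, it follows that
$$L_{i+1}\le\max(A,L_i),\qquad L_{i+2}\le\max(A,\log L_i).\tag{10}$$
In particular, for small $\lambda$, the numbers $A$ and $L_i$ are at most $2\log d$.

Take independent hidden vectors $v_0,\dots,v_N$. The first $3k+1$ links, from $v_0$ inward, have orders
$$\underbrace{1,\dots,1}_{k},\ L_{2k},\ L_{2k-1},\ \dots,\ L_0 .$$
The last $3k+1$ links are their mirror image. The middle link has order $1$ and carries the sign $\pm$ of Lemma 3.4. At the ends we put two *anchors*, whose draws are $Av_0+Z$ and $Av_N+Z$.

**Lemma 3.5.** *Assume (3) and*
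$$nA^2(AL_{2k})^{36}\le2^kd.\tag{11}$$
*Observe $n$ draws from every link and anchor. The laws of the data for the two signs are at total variation distance at most $2e^4/\sqrt n+o(1)$.*

*Proof.* For an anchor, $J\le e^{nA^2}$. By Lemma 3.2(b), (4) and (5), $v_0$ has level $nA^2$ given the draws of its anchor. Now add the links of the left half one at a time.

After the first $k$ links, Lemma 3.3(i) and (11) give level
$$3+2^{-k}nA^2\le3+d(AL_{2k})^{-36}.$$
Suppose that the level before the link of order $L_i$ is $3+d(AL_i)^{-36}$. For small $\lambda$ this is at most $d(AL_i)^{-34}=dF^{-17}$. Lemma 3.3(ii) then gives level $3+de^{-2L_i}$, which for $i\ge1$ is at most $3+d(AL_{i-1})^{-36}$. By induction, the level after the link of order $L_0$ is at most $4$.

The right half is treated in the same way. All excluded events together have probability at most $N\exp(-d/(512(2\log d)^{16}))=o(1)$. Lemma 3.4 concludes. □

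**The learning problems.** Fix $\delta>0$ with $\Delta-9\delta>2\varepsilon$. Choose $y_0$ and $t_0$ such that $\phi=V(y_0,\cdot)$ satisfies $\phi(t_0)\le\phi(0)-\Delta+\delta$. By convexity and nonnegativity there is $c_0>0$ with
$$\tfrac12(\phi(u)+\phi(-u))\ge c_0|u|\qquad(u\in\mathbb R).$$
Choose $C_1\ge\max\{400,\ |t_0|/\delta,\ 4|t_0|/(\delta c_0)\}$.

Define a random vector $x\in(\mathbb R^d)^{N+1}$, with one block for each $v_j$, as follows.

- Each anchor is chosen with probability $(1-\delta)/2$. Its draw, multiplied by $t_0/A$, is put in its block.
- Each link is chosen with probability $\delta/N$. Its draw is put in its two blocks.

All other blocks are zero. The output is $y_0$. The input is $x/(3\sqrt d)$, replaced by $0$ if its norm exceeds $1$. The kernel is linear.

**Lemma 3.6.** *For small $\lambda$ and all values of the hidden vectors, the empirical condition number is at most $C_2N^2$. Moreover,*
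$$I[f^\lambda]\le\phi(0)-\Delta+8\delta+o(1)\quad\text{for the sign }+,$$
$$I[f^\lambda]\ge\phi(0)-\delta-o(1)\quad\text{for the sign }-.$$

*Proof.* The replacement by $0$ has probability $e^{-\Omega(d)}$. It changes the risk of any predictor of norm at most $\lambda^{-1/2}$ by $o(1)$. It therefore suffices to study $E\phi(\langle w,x\rangle)$, where $w$ represents a predictor of norm $3\sqrt d\,|w|$.

For the sign $+$, take $w=(v_0,\dots,v_N)$. Its penalty is at most $\delta$. On an anchor it predicts $t_0$ plus a centered Gaussian variable with standard deviation $|t_0|/A\le\delta$. On a link it predicts $\xi+\zeta$ plus a centered Gaussian variable of variance $2$, and $E|\xi+\zeta|\le2$. Its risk is thus at most $\phi(t_0)+\delta+5\delta$. This gives the first bound.

For the sign $-$, let $w$ be arbitrary. Put $\omega_j=\langle w_j,v_j\rangle$ on the left half and $\omega_j=-\langle w_j,v_j\rangle$ on the right half. By Jensen's inequality we may drop the Gaussian noise. The anchors contribute at least
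$$(1-\delta)\,\phi\big(t_0(\omega_0-\omega_N)/2\big)\ge\phi(0)-\delta-|t_0|\,|\omega_0-\omega_N| .$$
The atoms $(a,\beta)=(A,-1)$ of the links contribute at least
$$\frac{\delta c_0A}{4N}\sum_{j=1}^N|\omega_{j-1}-\omega_j|\ge|t_0|\,|\omega_0-\omega_N| .$$
This gives the second bound.

For the condition number, note that replacing inputs by $0$ only decreases $T_{\mathbf x}$. Let $\ell=\lceil1/\lambda\rceil\ge(N+1)d$, and split each $x_i$ into signal and noise. Given the choices of links and anchors, the noise matrix has independent centered Gaussian entries of variance at most $1$. Its expected squared operator norm is therefore $O(\ell)$.

Each signal occupies at most two blocks. So the empirical second-moment operator of the signals has norm at most $2\max_jD_j$, where $D_j$ is the sample mean of the squared signal norm in block $j$. We have $ED_j\le t_0^2+4A^2/N=O(N)$ and $\sum_j\operatorname{Var}D_j=O(A^6/\ell)=o(1)$. Hence $E\|T_{\mathbf x}\|=O(N/d)=O(N^2\lambda)$. □

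*Proof of the lower bounds in Theorems 3.1 and 3.2.* A sample of size $n$ can be generated from the data of Lemma 3.5. By Lemma 3.6, an estimator as in Definition 2.1 would find the sign with probability at least $2/3$. By Lemma 3.5 this is impossible if $\lambda$ is small, $n$ is large, and (3) and (11) hold.

For Theorem 3.1, take $k=\log^*(1/\lambda)$ and $n=\lfloor d/(256A^8)\rfloor$, which has order $1/(\lambda k^9)$. By (10), $L_{2k}\le A$. Since $A=O(k)$, condition (11) holds for small $\lambda$.

For Theorem 3.2, take $k=\lfloor c_1\sqrt\chi\rfloor$, with $c_1$ so small that $C_2N^2\le\chi$. If $c_3$ is small, then $k\le\frac12\log^*(1/\lambda)$. Put $t=\log^{(k)}(1/\lambda)$ and $n=\lceil1/(\lambda t)\rceil$. If $\chi_0$ is large, then $\lambda$ is small, $t$ is large, and (1) gives $A\le\log t$. By (10), $L_{2k}\le\log t$ as well. Since $d/n$ has order $t/N$, both (3) and (11) hold. □

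## 4. Estimate of the Approximation Error

We now prove the upper bound of Theorem 3.2. We write accelerated gradient descent on a large virtual sample as a network, and replace its activations by random bits. Its expected output is then estimated from a small part of the sample, using the weights of Good and Toulmin [9]. The random bits make each layer multilinear, which lets us bound the variance independently of the dimension.

### 4.1. A Composition Lemma

Identify a function $\Phi$ on $\{0,1\}^D$ with its multilinear extension. With $\partial_S=\prod_{i\in S}\partial_i$, put
$$\|\Phi\|_\tau^2=\max_{b\in\{0,1\}^D}\sum_{S\ne\emptyset}\tau^{|S|}(\partial_S\Phi(b))^2 .$$
The sum is convex in each coordinate of $b$, so its maximum over $[0,1]^D$ is the same. Suppose that $X_1,\dots,X_D$ are independent complex variables with means in $[0,1]$ and variances at most $\tau$. Expanding at the mean gives
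$$E\Phi(X)=\Phi(EX),\qquad\operatorname{Var}\Phi(X)\le\|\Phi\|_\tau^2.\tag{12}$$

**Lemma 4.1.** *Let $\omega,\tau\ge1$, and let $U:\mathbb R^{D'}\to(\mathbb R^2)^D$ be linear with $\|U\|\le\omega$. Let $g_1,\dots,g_D$ be entire functions on $\mathbb C^2$ such that, for all $b\in\{0,1\}^{D'}$ and $z\in\mathbb C^2$,*
$$g_i((Ub)_i)\in[0,1],\qquad|g_i((Ub)_i+z)|\le e^{\omega|z|}.$$
*Write $g(u)=(g_i(u_i))_i$, and define $\Phi'(b)=\Phi(g(Ub))$ on $\{0,1\}^{D'}$. Then*
$$\|\Phi'\|_\tau\le\|\Phi\|_{\exp(6\omega^4\tau)} .$$

*Proof.* Fix a vertex $b$ and expand $h(z)=\Phi(g(Ub+Uz))=\sum_\alpha c_\alpha z^\alpha$. The derivative $\partial_S\Phi'(b)$ is an iterated difference of $h$ with steps $\pm1$. It is therefore a sum of the terms $\pm c_\alpha$ over the multi-indices with support exactly $S$. With $\sigma^2=2\tau$, the Cauchy–Schwarz inequality gives
$$(\partial_S\Phi'(b))^2\le\big(e^{1/\sigma^2}-1\big)^{|S|}\sum_{\operatorname{supp}\alpha=S}\sigma^{2|\alpha|}\alpha!\,|c_\alpha|^2 .$$
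Since $e^{1/\sigma^2}-1\le1/\tau$,
$$\sum_{S\ne\emptyset}\tau^{|S|}(\partial_S\Phi'(b))^2\le\sum_{\alpha\ne0}\sigma^{2|\alpha|}\alpha!\,|c_\alpha|^2=\operatorname{Var}h(\sigma Z).$$
Here $Z$ is a standard complex Gaussian vector, whose monomials are orthogonal with $E|Z^\alpha|^2=\alpha!$, see [10].

The covariance of $UZ$ is at most $\omega^2$ times the identity. Adding an independent complex Gaussian vector therefore turns $UZ$ into $\omega Z'$, with $Z'$ standard. By the mean value property of entire functions,
$$h(\sigma Z)=E\big[\Phi(g(Ub+\sigma\omega Z'))\mid Z\big].$$
Conditioning does not increase the variance, so it remains to bound the variance of $\Phi(g(Ub+\sigma\omega Z'))$. The arguments of $\Phi$ are now independent. Their means are $g_i((Ub)_i)\in[0,1]$, and their second moments are at most
$$Ee^{2\sigma\omega^2|Z_i'|}\le e^{2\sigma^2\omega^4}Ee^{|Z_i'|^2/2}=4e^{4\omega^4\tau}\le e^{6\omega^4\tau}.$$
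The claim follows from (12). □

### 4.2. The Estimator

*Proof of the upper bound in Theorem 3.2.* Fix $\delta>0$ with $14\sqrt\delta\le\varepsilon$, and consider a virtual sample of size $\ell=\lceil B/\lambda\rceil$. Let $H$ be the matrix with entries $K(x_i,x_j)/(\lambda\ell)$, so that $\|H\|=\|T_{\mathbf x}\|/\lambda$. With probability at least $0.9$, the conclusion of Lemma 2.1 holds and $\|H\|\le20\chi$. The construction below is defined for every sample. In the estimates we condition on a sample with these two properties.

*Step 1: a deterministic network.* Let $V_\delta(y,\cdot)$ be the Moreau envelope of $V(y,\cdot)$ with parameter $\delta$. It is convex and nonnegative, and $V-\delta/2\le V_\delta\le V$. Its derivative is bounded by $1$ and is $1/\delta$-Lipschitz. The smoothed regularized empirical risk thus has a $\mu\lambda$-Lipschitz gradient, with $\mu=2+20\chi/\delta$. Its minimizer $f_*$ satisfies $\lambda\|f_*\|^2\le1$.

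Started at $0$ with step $1/(\mu\lambda)$, accelerated gradient descent has error at most $2\mu\lambda\|f_*\|^2/(m+1)^2$ after $m$ steps [3, Theorem 4.4]. Take $m=\lceil\sqrt{2\mu/\delta}\rceil$, which has order $\sqrt\chi$. Lemma 2.1 applies to the last iterate $f_m$ and gives
$$|I_{\rm emp}[f_m]-I[f^\lambda]|\le11\sqrt\delta .$$
The sample mean of $V(y_i,f_m(x_i))^2$ is at most $2+120\chi$. Truncating the loss at $M=(2+120\chi)/\delta$ therefore changes $I_{\rm emp}[f_m]$ by at most $\delta$.

Every point visited by the method has the form $(\lambda\ell)^{-1}\sum_ic_iK_{x_i}$, where $c$ is a fixed linear combination of earlier vectors of loss derivatives. Hence the truncated empirical risk is the output $\frac M\ell\sum_iz_i^{m+1}$ of a network
$$u^j=H\sum_{r<j}c_{jr}z^r,\qquad z_i^j=\psi_j(y_i,u_i^j),\qquad1\le j\le m+1.\tag{13}$$
Here $\psi_j=V_\delta'$ for $j\le m$, and $\psi_{m+1}=\min(V/M,1)$. The coefficients do not depend on the data, and $\sum_r|c_{jr}|\le4^j$.

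*Step 2: a random network.* Convolve each $\psi_j(y,\cdot)$ with the Fejér kernel of bandwidth $\Omega$. The result $\bar\psi_j$ is uniformly within $O(\Omega^{-1/2})$ of $\psi_j$. It is entire and satisfies $|\bar\psi_j(y,z)|\le e^{\Omega|\operatorname{Im}z|}$.

Given selectors $s\in\{0,1\}^\ell$, modify (13) as follows. At layer $j$, draw conditionally independent bits $b_{ij1},\dots,b_{ijq}$ for each example $i$, with mean $s_i(1+\bar\psi_j(y_i,u_i^j))/2$. Then put
$$z_i^j=\frac2q\sum_{r=1}^qb_{ijr}-s_i .$$
Let $\Phi_0(s)$ be the expected output. If $s_i=0$, then every $z_i^j$ vanishes. So $\Phi_0(s)$ depends only on the selected examples.

For $s=\mathbf 1$, let $e_j$ be the root mean square difference between the two networks at layer $j$, averaged over $i$ and over the bits. Then
$$e_j\le(20\chi/\delta)\,4^{j}\max_{r<j}e_r+O(\Omega^{-1/2}+q^{-1/2}).$$
We can thus choose $\Omega,q\le e^{O(m^2)}$ so that $Me_{m+1}\le\delta$. With this choice,
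$$|\Phi_0(\mathbf 1)-I[f^\lambda]|\le13\sqrt\delta.\tag{14}$$

*Step 3: extrapolation.* Let the $s_i$ be independent Bernoulli variables with mean $p$, and let $S$ be the selected set. Our estimator is the multilinear extension
$$\Phi_0(s/p)=\sum_{S'\subset S}p^{-|S'|}(1-1/p)^{|S\setminus S'|}\,\Phi_0(\mathbf 1_{S'}).$$
It uses only the examples in $S$, so the others need never be drawn. By (12), its mean is $\Phi_0(\mathbf 1)$ and its variance is at most $\|\Phi_0\|_{1/p}^2$.

Let $\Phi_j$ be the expected output as a function of arbitrary values of the selectors and of the bits in layers $1,\dots,j$. Then $\Phi_{m+1}$ is linear, and $\|\Phi_{m+1}\|_\tau^2\le5M^2\tau/\ell$. By multilinearity, $\Phi_{j-1}$ is obtained from $\Phi_j$ by substituting for the bits of layer $j$ their conditional means.

This substitution has the form required by Lemma 4.1. For an old variable take $g(t,u)=t$, evaluated at that variable and $0$. For a new bit take $g(t,u)=t(1+\bar\psi_j(y_i,u))/2$, evaluated at $(s_i,u_i^j)$. These arguments are linear in the old variables, and the hypotheses hold with $\omega=e^{O(m^2)}$. Therefore
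$$\operatorname{Var}\Phi_0(s/p)\le5M^2\tau_{m+1}/\ell,\qquad\tau_0=1/p,\quad\tau_{j+1}=\exp(6\omega^4\tau_j).$$

Choose $\tau_0=\log^{(2m+3)}(1/\lambda)$. If $c_3$ is small, then $2m+4\le\frac12\log^*(1/\lambda)$. If moreover $\chi_0$ is large, (1) gives $\tau_0\ge6\omega^4$. Then $\tau_{j+1}\le\exp(\tau_j^2)\le\exp(\exp\tau_j)$, and so $\tau_{m+1}\le\log(1/\lambda)$. The variance is $o(1)$. By (14), the estimator is within $\varepsilon$ of $I[f^\lambda]$ with unconditional probability at least $0.9-o(1)$.

Finally, with probability $1-o(1)$,
$$|S|\le2p\ell\le\frac{4B}{\lambda\tau_0}\le\frac1{\lambda\log^{(2m+4)}(1/\lambda)} .$$
If $|S|$ exceeds the last quantity, the estimator returns $0$. Since $2m+4\le c_2\sqrt\chi$ for a suitable $c_2$, the theorem follows. □

## 5. Conclusions

For convex Lipschitz losses and in the worst case, the term that the selection rule of [6] leaves to a priori knowledge costs as many examples to measure as training does, up to a power of $\log^*$. A bound on the empirical condition number permits a saving that is an iterated logarithm, and we have found the order of the number of iterations.

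These results describe the information in the sample. The constants are very large, the estimator is not computationally efficient, and a fixed smooth kernel may require far fewer examples. We have not closed the gap of $(\log^*(1/\lambda))^9$ in Theorem 3.1. Nor do we know whether the upper bound of Theorem 3.2 holds under a bound on $\|T\|/\lambda$ alone.

## Appendix A. The Distribution of a Link

*Proof of Lemma 3.1.* Put $p_i=A^2i^4$ for $0\le i\le L$. Let $l_i$ be the Lagrange weights that evaluate at $1$ a polynomial of degree at most $L$ from its values at these nodes. Then $\sum_{i=1}^Ll_ip_i^j=1$ for $1\le j\le L$. For $i\ge1$, with products over $1\le j\le L$, $j\ne i$,
$$|l_i|\le\frac1{p_i}\prod\frac{j^2}{|j^2-i^2|}\prod\frac{j^2}{j^2+i^2}\le\frac1{p_i}\cdot\frac{2(L!)^2}{(L-i)!\,(L+i)!}\cdot2^{1-i}\le\frac{4\cdot2^{-i}}{A^2i^4}.$$
Let $(a,\beta)$ equal $(A,-1)$ with probability $1/4$, equal $(A^2i^2,\operatorname{sign}l_i)$ with probability $|l_i|/4$ for $1\le i\le L$, and equal $(0,1)$ otherwise. For $1\le j\le L$,
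$$E[\beta a^{2j}]=\tfrac14A^{2j}\Big(\sum_{i=1}^Ll_ip_i^j-1\Big)=0 .$$
The other claims follow from the bound on $|l_i|$, together with $\sum_{i\ge1}2^{-i}=1$ and $\sum_{i\ge1}i^42^{-i}=150$. □
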